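# Low-Degree Divisions: Worst-Case Optimal Communication for Sparse Matrix Multiplication on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated multiplication of a fixed sparse $n\times n$ matrix with a dense $n\times k$ matrix on $p\le n$ processors, each holding $O(n/p)$ dense rows. We work in the $\alpha$-$\beta$ model with $\alpha\ge\beta$ and do not charge for preprocessing. If the graph of the sparse matrix excludes a fixed minor and has maximum degree at most $\Delta$, we show that one multiplication costs
$$O\Big(\alpha\Big(1+\frac{\log p\,\log\Delta}{\log n}\Big)+\beta\,k\sqrt{n/p}\Big).$$
In particular, a constant number of rounds suffices for bounded degree. For $p$ above a constant and $\Delta\ge4$, both terms are necessary on planar graphs, for all algorithms over a finite field with a fixed communication schedule. In comparison, the arrow matrix decomposition of Gianinazzi et al. costs $O(\alpha\log^2p+\beta nk/p)$ and needs a decomposition that shrinks by a factor $\Omega(\log^2p)$ per step. We also lower their latency to $O(\alpha\log p)$ without excluding a minor, for decompositions of width $\Theta(n/p)$ whose later matrices have $O(n/\log p)$ non-zero rows and columns in total.

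## 1 Introduction

Graph neural networks and block eigensolvers multiply the same sparse matrix with a tall, skinny dense matrix many times. On a cluster, each such multiplication (SpMM) pays for the rounds of messages it needs and for the words it moves. Because the sparse matrix does not change, its layout and the communication schedule can be prepared in advance.

Two approaches exploit the structure of the matrix. The first partitions its graph into parts with small boundaries [13, 16, 22]. For planar graphs of bounded degree, each processor then exchanges only $O(k\sqrt{n/p})$ words. However, a part may border many others, and its processor must exchange a message with each of them.

The second is the arrow matrix decomposition of Gianinazzi et al. [1], which makes the communication pattern regular. Their main theorem gives a cost of $O(\alpha\log^2p+\beta nk/p)$ for a decomposition that is $\Omega(\log^2p)$-compacting, and their principal theoretical application is to minor-free graphs. The latency is low, but a processor may send a constant fraction of its data in each iteration.

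We show that on minor-free graphs one algorithm has optimal worst-case latency and bandwidth together. It rests on a *low-degree division*, a partition in which every part has both a small boundary and few neighboring parts. Let
$$L=1+\frac{\log p\,\log\Delta}{\log n}.$$
For all $p\le n$ and $\alpha\ge\beta$, we multiply at a cost of $O(\alpha L+\beta k\sqrt{n/p})$ (Theorem 3). The bandwidth improves on [1] by a factor $\sqrt{n/p}$ and does not depend on the degree. Since $L\le1+\log\min(p,\Delta)$, the latency improves by a factor $\Omega(\log p)$, and by $\Theta(\log^2p)$ for bounded degree. No compaction hypothesis is needed.

We prove matching lower bounds for balanced row layouts and fixed schedules over a finite field, even when messages are coded (Theorem 5). For general arrow decompositions with $O(n/\log p)$ non-zero rows and columns after the first matrix, we obtain the cost $O(\alpha\log p+\beta nk/p)$ (Theorem 4), which is optimal in the same sense.

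## 2 Background

**Graphs.** Two disjoint vertex sets are *adjacent* if an edge joins them. A vertex set *covers* a set of edges if it contains an endpoint of each. A *tree-partition* of $G$ partitions $V(G)$ into possibly empty *bags* $S_y$, indexed by the nodes of a tree, so that adjacent bags belong to adjacent nodes. In a complete rooted tree, $|y|$ is the depth of $y$ and $\operatorname{ht}(y)$ is its height. Nodes other than leaves, and their bags, are *inner*. Logarithms are binary.

**Matrices.** We compute $\mathbf Y=\mathbf A\mathbf X$, where $\mathbf A$ is $n\times n$ and $\mathbf X$ is $n\times k$. The graph $G$ of $\mathbf A$ has an edge $uv$ when $u\ne v$ and $A_{uv}$ or $A_{vu}$ is non-zero. We identify rows with vertices. The integer $\Delta$, with $4\le\Delta\le n$, bounds the degrees of $G$. In a *balanced row layout*, each processor owns $O(n/p)$ rows of $\mathbf X$ and must end with the same rows of $\mathbf Y$. The multiplication can then be iterated, with any row-wise function applied in between.

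**The $\alpha$-$\beta$ Model of Computation.** There are $p$ processors, with $2\le p\le n$. In one round, each sends at most one message and receives at most one. The round costs $\alpha+\beta s$ if its longest message has $s$ words. The total cost thus accounts for both the longest chain of messages and the largest volume at a processor. We assume $\alpha\ge\beta$, only to absorb $O(1)$ words of rounding per round.

By Kőnig's edge-coloring theorem, a set of messages can be delivered in $d$ rounds if no processor sends or receives more than $d$ of them. In particular, we may use $O(p)$ virtual processors at a constant-factor loss.

**Minor-Free Graphs.** We fix $h\ge3$, and all hidden constants may depend on $h$. We use four known facts about a $K_h$-minor-free graph $H$ with $N$ vertices.

- **(F1)** $H$ has $O(N)$ edges [19]. It has a vertex order in which every prefix contains $O(\sqrt N)$ vertices with a neighbor outside the prefix. To obtain it, list a balanced separator of size $O(\sqrt N)$ [2], and then the two sides recursively.
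- **(F2)** $H$ has a vertex order and a partition of its edges into $O(1)$ *queues*. A queue contains no two edges $uv$ and $u'v'$ with $u<u'<v'<v$ [12, Theorem 3].
- **(F3)** There is a constant $c_1>0$ such that, if $H$ is connected and $N$ exceeds a constant, there are weights $\omega\ge0$ with $\sum_v\omega(v)^2=1$ and the following property. If each edge $uv$ has length $\omega(u)+\omega(v)$, every set of at least $N/8$ vertices has diameter at least $c_1$. This is the spreading bound of Kelner, Lee, Price and Teng [15, Theorem 2.4 and Sections 3–5] for sets of size $\lceil N/8\rceil$. They bound even the average distance in such a set.
- **(F4)** For all non-negative edge lengths and all $D>0$, the vertices of $H$ can be partitioned into clusters of diameter at most $D$ so that at least $N/2$ vertices are *padded*: their cluster contains the ball of radius $\Omega(D)$ around them [17], [15, Theorem 2.1].

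Diameters in (F3) and (F4) are measured in $H$.

## 3 Related Work

**1.5D Algorithms.** With full replication, the 1.5D algorithm [21] costs $O(\alpha\log p+\beta nk/\sqrt p)$ on any matrix. It stores $\sqrt p$ copies of $\mathbf X$.

**Arrow Matrices.** A matrix has *arrow-width* at most $b$ if every non-zero position $(i,j)$ with $i,j>b$ satisfies $|i-j|\le b$. Gianinazzi et al. [1] write $\mathbf A$ as a sum of symmetrically permuted matrices of this kind and use $p=\Theta(n/b)$ processors. Their guarantee for minor-free graphs needs $b$ to be at least of order $\Delta\sqrt n$. Distel et al. [10] later proved that deleting $O(\sqrt n\log^2n)$ vertices from a minor-free graph leaves a graph of bandwidth $O(\sqrt n\log^2n)$. A single arrow matrix of that width therefore suffices. With pipelined collectives, this gives $O(\alpha\log p+\beta nk/p)$ for $p=O(\sqrt n/\log^2n)$.

**Graph Partitioning.** Boundaries of size $O(\sqrt{n/p})$ are classical. They arise in Frederickson's $r$-divisions [13] and in min-max boundary decompositions [16, 22]. For bounded degree, a direct exchange then has volume $O(k\sqrt{n/p})$, but the resulting bound on the messages of a processor is only $O(\min(p,\sqrt{n/p}))$. Store-and-forward routing [20] lowers this to $O(\log p)$ messages while forwarding a word up to $\log p$ times. Recursive bisection with geometrically decreasing boundaries goes back to Bhatt and Leighton [5] and underlies fat-trees [18]. We use it inside small groups of processors. We know of no earlier bound that combines volume $O(k\sqrt{n/p})$ with $o(\log p)$ rounds on all planar graphs of bounded degree.

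**Partitions with Simple Quotients.** Our tree-partition lemma follows the idea of rebalancing inherited boundaries, due to Bhatt, Chung, Leighton and Rosenberg [4]; see also [9, 11]. The upper bags of such a partition have far too large a boundary for one processor. Greedy merging of consecutive intervals comes from Guillemot and Marx [14] and from the theory of twin-width [8]. It yields quotients of bounded degree but does not by itself bound boundaries. Obtaining a smooth function from spreading weights and padded partitions, and treating heavy vertices separately, is the method of [6, 15].

## 4 Low-Degree Divisions

For positive integers $R$ and $K$, an *$(R,K)$-division* of $G$ is a partition of its vertices with three properties.

- **(D1)** There are at most $K\lceil n/R\rceil$ parts, each with at most $R$ vertices.
- **(D2)** Each part is adjacent to at most $K$ other parts.
- **(D3)** The edges between any two parts are covered by at most $K\sqrt R$ vertices.

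We will give $q=K^{O(1)}$ processors to about $R$ vertices. Their combined bandwidth grows like $q$, whereas the boundary grows like $\sqrt q$. This absorbs all factors of $K$, and the latency is $O(\log q)$.

We split sets with the following standard sliding-window argument.

**Lemma 1.** *Let $a$ be a power of two. Consider a sequence of $aM$ items with weights in $[0,w]$ and total weight $W$. It can be cut in at most $2a$ places, and the pieces grouped into $a$ classes, so that each class has $M$ items and weight at most $W/a+2w$.*

*Proof.* For $a=2$, slide a window of $M$ items from the first half to the second. The initial and final weights sum to $W$, and each step changes the weight by at most $w$. So some window has weight within $w$ of $W/2$. Recurse on the window and on its complement. The errors sum to at most $w+w/2+\dots\le2w$. ∎

### 4.1 Distributed SpMM Algorithm

Let $G$ be $K_h$-minor-free. Let $r=\lceil n/p\rceil$, let $q=2^\ell$ with $2\le q\le2p$, and put $R=qr$. Suppose we have an $(R,K)$-division with $K^{20}\le q$.

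**Groups.** Collect the parts into groups, closing a group once it has $K$ parts or at least $R$ vertices. There are $O(\lceil n/R\rceil)$ groups, and the vertex set $V_g$ of group $g$ has size at most $2R$. Each group gets $q$ virtual processors, which is $O(p)$ in total.

Each group is adjacent to at most $K^2$ others. For adjacent groups $g,g'$, let $C_{gg'}\subseteq V_g\cup V_{g'}$ be the union of the covers from (D3) between their parts. Put $C_g=\bigcup_{g'}C_{gg'}$. Then
$$|C_g|\le K^3\sqrt R\le q^{3/4}\sqrt r/K^2.\tag{1}$$

Assign each edge inside $V_g$ to $g$. For an edge between $g$ and $g'$, choose an endpoint in $C_{gg'}$ and assign the edge to the group of the other endpoint. The edges $E_g$ assigned to $g$ have their endpoints in $V_g\cup C_g$, so $|E_g|=O(qr)$ by (F1). Add dummy edges without endpoints until $q$ divides $|E_g|$.

For $F\subseteq E_g$, let $\partial F$ consist of the endpoints of edges of $F$ that lie in $C_g$ or meet an edge of $E_g\setminus F$.

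**Lemma 2.** *The set $E_g$ can be halved recursively to depth $\ell$ so that every set $F$ at height $j$ has $O(2^jr)$ edges and $|\partial F|=O(2^{3j/4}\sqrt r)$.*

*Proof.* To split $F$, order the endpoints of its edges by (F1), and sort the edges by their later endpoint. At any cut of this sequence, $O(\sqrt{|F|})$ vertices meet edges on both sides. Charge each vertex of $\partial F$ to one of its edges in $F$, and apply Lemma 1 to the charges with $a=w=2$.

For either half $F'$, a vertex of $\partial F'$ meets both halves or is charged to $F'$. Hence $|\partial F'|\le|\partial F|/2+O(\sqrt{|F|})$. At height $j$ this gives
$$|\partial F|\le2^j|C_g|/q+O(\sqrt{2^jr}).$$
The claim follows from (1) and $2^j\le q$. ∎

**Layout.** Give each leaf of this recursion one processor. The processors of a set $F$ are those of its leaves. Put $j_0=\ell$ and $j_{i+1}=\lfloor j_i/2\rfloor$, stopping at zero. For $F$ at a height $j_i>0$, its *successors* are its descendants at height $j_{i+1}$. Define
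$$I_F=\Big(\bigcup_{F'\text{ successor of }F}\partial F'\Big)\setminus\partial F,$$
and at the root also add $C_g\cap V_g$ to $I_F$.

A vertex outside $C_g$ lies in $I_F$ exactly when $F$ contains all its edges in $E_g$ and no successor does. So the sets $I_F$ are disjoint subsets of $V_g$. With $\varepsilon_i=2^{-j_i/8}$, Lemma 2 and (1) give
$$|I_F|=O(2^{j_i}\varepsilon_i\sqrt r).\tag{2}$$

Cut $I_F$ into $O(2^{j_i}\varepsilon_i)$ *bundles* of at most $\lceil\sqrt r\rceil$ rows. As $\sum_i\varepsilon_i=O(1)$, the group has $O(q)$ bundles, and we let each processor own $O(1)$ of them. Every other vertex of $V_g$ is isolated or has all its edges in one leaf. In the latter case, that leaf owns it. The isolated vertices are distributed evenly. This is a balanced row layout.

**Algorithm 1: Division Multiply**

1. *Spread.* The owners distribute the entries of the rows $I_F$ over the processors of $F$, for all $F$ at once.
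2. *Exchange.* Each group $g$ sends the rows $C_{gg'}\cap V_g$ to each neighbor $g'$. It then spreads the entries of the rows $C_g$ evenly over its processors.
3. *Descend.* For $i=0,1,\dots$, each $F$ at height $j_i>0$ holds the rows $\partial F\cup I_F$. For every successor $F'$, it spreads the entries of the rows $\partial F'$ evenly over the processors of $F'$.
4. *Multiply.* For each of its edges $uv$, a leaf adds $A_{uv}\mathbf X_v$ to its partial row $u$ and $A_{vu}\mathbf X_u$ to its partial row $v$.
5. *Reduce.* Run Steps 1–3 backwards on the partial rows, adding wherever a value was copied. The owners add the diagonal terms.

After Step 3, a leaf $F$ holds the rows $\partial F$ and owns the rows of its other endpoints, so Step 4 is local. The copies of an entry form a tree rooted at its owner. Hence Step 5 delivers every contribution exactly once. We analyze the cost in Section 6.

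## 5 Constructing the Division

We first build a tree-partition whose leaf bags can serve as parts, and then split its inner bags. We do this in two ways. The first works for all $R$ and gives $K=\Delta^{O(1)}$. The second needs large parts, but its $K$ can be much smaller than $\Delta$.

### 5.1 Tree-Partitions using Collars

Fix an integer $t\ge1$ and a number $\lambda\ge2$. A *$\lambda$-collar* of a vertex set $P$ in a graph $H$ is a pair of functions $d:V(H)\to\{0,\dots,t\}$ and $\nu:V(H)\to[0,\infty)$ with three properties.

- **(C1)** $d$ vanishes at both ends of every edge leaving $P$.
- **(C2)** $|d(u)-d(v)|\le1$ for every edge $uv$.
- **(C3)** If $uv$ is an edge with $d(v)=d(u)+1$, then $\max(\nu(u),\nu(v))\ge\lambda^{-d(u)}$.

Its *cost* is $\sum_v\nu(v)$ and its *support* is $\{v:d(v)<t\}$. It is *solid* if $\nu(v)\ge\lambda^{-d(v)}$ throughout the support.

We *combine* collars by taking the minimum of the functions $d$ and the sum of the functions $\nu$. This preserves (C2), (C3) and solidity. For (C3), use a collar that attains the minimum at $u$.

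**Lemma 3.** *Let $a\ge4\lambda^2$ be a power of two, let $\sigma\ge1$, and let $G$ have $a^tR$ vertices. Suppose every induced subgraph with $N\ge R$ vertices has an order in which each prefix has a $\lambda$-collar of cost at most $\sigma\sqrt N$ and support size at most $\eta N$. Then $G$ has a tree-partition over the complete $a$-ary tree of depth $t$, and a set $M_y$ for each non-root node $y$, such that:*

1. *Each leaf bag has at most $R$ vertices. The inner bags have at most $2at\eta\cdot a^tR$ vertices in total.*
2. *$M_y$ covers the edges between $S_y$ and its parent bag, and $|M_y|\le6\sigma a^2\sqrt{a^{\operatorname{ht}(y)}R}$.*
3. *If the collars are solid, every inner bag $S_y$ lies in the union of the sets $M_z$ over the children $z$ of $y$.*

*Proof.* We construct sets $V_y$ of size $a^{\operatorname{ht}(y)}R$ and weights $\mu_y:V_y\to[0,1]$ from the top down. The root has all vertices and zero weights.

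At an inner node $y$, order $G[V_y]$ as in the hypothesis. Apply Lemma 1 with weights $\mu_y$ to get the sets $V_z$ of the children. Combine the collars of the at most $2a$ prefixes involved into $(d_y,\nu_y)$. Then $d_y$ vanishes at both ends of every edge between different children. On each $V_z$, put
$$\mu_z=\min(1,\lambda\mu_y+\nu_y),\qquad M_z=\{v\in V_z:\mu_z(v)=1\}.$$

Let $\kappa=6\sigma a^2$. If $\mu_y(V_y)\le\kappa\sqrt{|V_y|}$, then
$$\mu_z(V_z)\le\lambda\Big(\frac{\mu_y(V_y)}a+2\Big)+2a\sigma\sqrt{|V_y|}\le\Big(\frac\kappa2+\sqrt a+2\sigma a^{3/2}\Big)\sqrt{|V_z|}\le\kappa\sqrt{|V_z|}.$$
By induction, the sets $M_z$ have the stated size. Moreover, for every descendant $z$ of $y$ with $|z|=|y|+i+1$,
$$v\in V_z\text{ and }\nu_y(v)\ge\lambda^{-i}\quad\Longrightarrow\quad v\in M_z.\tag{3}$$

Let $\delta(v)$ be the minimum of $|y|+d_y(v)$ over the inner nodes $y$ with $v\in V_y$. The root shows that $\delta(v)\le t$. Put $v$ in the bag of the node $z$ with $|z|=\delta(v)$ and $v\in V_z$.

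Consider an edge $uv$, and let $z^*$ be the deepest node with $u,v\in V_{z^*}$. Either $z^*$ is a leaf or $d_{z^*}(u)=d_{z^*}(v)=0$. In both cases $\delta(u),\delta(v)\le|z^*|$. So both bags, and the nodes attaining both minima, lie on the path from the root to $z^*$. By (C2), $|\delta(u)-\delta(v)|\le1$, and we have a tree-partition.

Suppose that $\delta(v)=\delta(u)+1$ and $v\in S_z$, and let $y$ attain $\delta(u)$. Then $u,v\in V_z$, $d_y(v)=d_y(u)+1$ and $|z|=|y|+d_y(u)+1$. By (C3) and (3), $M_z$ contains $u$ or $v$. This proves the second claim.

If $v$ is in an inner bag and $y$ attains $\delta(v)$, then $v$ lies in the support of $d_y$. The supports on one level have total size at most $2a\eta\cdot a^tR$, which proves the first claim. For solid collars, (3) with $i=d_y(v)$ proves the third. ∎

### 5.2 Divisions using Queue Layouts

Breadth-first search gives solid collars, so the inner bags are small. We split them by greedy merging along a queue layout, and count the resulting blocks with a maximum principle on the tree.

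**Theorem 1.** *A $K_h$-minor-free graph of maximum degree at most $\Delta$ has an $(R,O(\Delta^{11}))$-division for every integer $R\ge1$.*

*Proof.* We may assume $R<n$. Put $\lambda=2\Delta$, and let $a=O(\Delta^2)$ be the least power of two with $a\ge4\lambda^2$. Let $t$ be least with $a^tR\ge n$, so that $a^t<an/R$. Pad $G$ with isolated vertices to size $a^tR$. We discard them at the end.

Order an $N$-vertex induced subgraph by (F1). The edges leaving a prefix have $O(\Delta\sqrt N)$ endpoints. Let $d$ be the distance from these endpoints, truncated at $t$. Put $\nu=\lambda^{-d}$ on the support and $\nu=0$ elsewhere. This is a solid collar of cost $O(\Delta\sqrt N)\sum_i(\Delta/\lambda)^i$. Hence Lemma 3 applies with $\sigma=O(\Delta)$ and $\eta=1$.

Give a bag the *capacity* $w_y=\sqrt R$ if it is inner and $w_y=R$ if it is a leaf. By Lemma 3, every node satisfies
$$|S_y|/w_y\le6\sigma a^3a^{\operatorname{ht}(y)/2}.\tag{4}$$

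*Merging.* Order $G$ by (F2), with $c\ge1$ queues, and put $D=64ca^2\ge\Delta$. We maintain a partition of each bag into *blocks*, which are intervals of the order restricted to that bag. The degree of a block is the number of other blocks adjacent to it, in any bag.

Start with singletons. Merge two consecutive blocks of $S_y$ whenever their sizes sum to at most $w_y$ and their degrees sum to at most $D$. A merge does not raise the degree of any other block, so all degrees stay at most $D$. Let $m_y$ be the number of blocks of $S_y$ when no merge is possible.

*Counting adjacencies.* We claim that for any nodes $y,z$, possibly equal, there are at most $4c(m_y+m_z)$ ordered pairs consisting of a block of $S_y$ and an adjacent block of $S_z$.

Cut the order into at most $m_y+m_z$ segments, each meeting at most one block of either bag. Suppose one queue joins segments $i\le j$ and also segments $i'\le j'$, where $i+j=i'+j'$. Then $i=i'$, since otherwise the two edges are nested. So each queue joins at most $2(m_y+m_z)$ pairs of segments. Each pair of segments accounts for at most two pairs of blocks, and the claim follows.

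*Counting blocks.* Choose $y$ to maximize $m_y/a^{\operatorname{ht}(y)/2}$. Every tree neighbor $z$ of $y$ has $m_z\le\sqrt a\,m_y$. By the claim, the degrees of the blocks of $S_y$ sum to at most
$$4c(a+2)(1+\sqrt a)\,m_y\le Dm_y/4.$$
Form $\lfloor m_y/2\rfloor$ disjoint pairs of consecutive blocks. At most $|S_y|/w_y$ pairs violate the size condition, and at most $m_y/4$ violate the degree condition. Every pair violates one of them, so $m_y\le4|S_y|/w_y+2$. By (4) and the choice of $y$, every node $z$ satisfies
$$m_z\le26\sigma a^3a^{\operatorname{ht}(z)/2}.$$

*The division.* Take as parts the blocks of the inner bags and the whole leaf bags. Each has at most $R$ vertices. Their number is at most
$$\sum_{j=0}^t a^{t-j}\cdot26\sigma a^3a^{j/2}=O(\sigma a^4n/R).$$
Each part has at most $26\sigma a^3D=O(\Delta^{11})$ neighbors. Of two adjacent parts, at least one is an inner block. It has at most $\sqrt R$ vertices and covers the edges between the two. ∎

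For bounded degree and $R\le n$, we obtain $O(n/R)$ parts of size at most $R$, each with $O(\sqrt R)$ outgoing edges and $O(1)$ neighboring parts.

### 5.3 Divisions using Spreading Weights

Theorem 1 leads to latency $O(\log\Delta)$, which can exceed $L$ by far when $p=n^{o(1)}$. The loss arises because breadth-first layers may grow by a factor $\Delta$. We now replace them with level sets of a smooth function.

**Lemma 4.** *Let $H$ be $K_h$-minor-free with $N$ vertices, where $N$ exceeds a constant. There are weights $\omega\ge0$ with $\sum_v\omega(v)^2=O(1)$ and a function $f:V(H)\to[0,1]$ such that $|f(u)-f(v)|\le\omega(u)+\omega(v)$ on every edge, and $f$ takes each of the values $0$ and $1$ at least $N/8$ times.*

*Proof.* Connect $H$ by adding bridges, which creates no $K_h$ minor. Take the weights from (F3) and the clusters from (F4) with $D=c_1/2$. Each cluster has fewer than $N/8$ vertices, and at least $N/2$ vertices are padded. So the clusters can be split into two families with at least $N/8$ padded vertices each. These two sets $P_0,P_1$ of padded vertices are at distance at least a constant $c_2>0$. Put $f=\min(1,\operatorname{dist}(\cdot,P_0)/c_2)$ and divide $\omega$ by $c_2$. ∎

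From here on, distances count edges.

**Lemma 5.** *Let $R$ exceed a constant, and let $\Delta^t\le R^{1/200}$. Every $K_h$-minor-free graph $H$ with $N\ge R$ vertices and maximum degree at most $\Delta$ has an order in which each prefix has a $2$-collar of cost $O(\sqrt N)$ and support size $O(tN/R^{1/8})$.*

*Proof.* Put $\Lambda=R^{1/8}$. We first construct one balanced split with such a collar, assuming only $N\ge R^{3/4}$.

*One split.* Take $f$ and $\omega$ from Lemma 4. Call $v$ a *hub* if $\omega(v)\ge1/(2\Lambda)$. There are $O(\Lambda^2)$ hubs. So the set $U_0$ of vertices within distance $t$ of a hub has size $O(\Lambda^2\Delta^t)=O(\sqrt N)$.

Choose $\theta$ uniformly from $(0,1)$ and put $P=\{v:f(v)<\theta\}$. Both $P$ and its complement have at least $N/8$ vertices. Write $e(v)=|f(v)-\theta|$ and define
$$d(v)=\min\big\{t,\ \lfloor\Lambda e(v)\rfloor,\ \max(0,\operatorname{dist}(v,\text{hubs})-1)\big\},$$
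$$\nu(v)=\mathbf 1[v\in U_0]+\sum_{i\ge0}2^{-i}\,\mathbf 1\Big[\,\Big|e(v)-\frac{i+1}\Lambda\Big|\le2\omega(v)\Big].$$

On an edge at a hub, $d$ vanishes at both ends. On any other edge, $|f(u)-f(v)|<1/\Lambda$. These two facts give (C1) and (C2).

For (C3), let $d(u)=i$ and $d(v)=i+1$. If $u\in U_0$, then $\nu(u)\ge1$. Otherwise $e(u)<(i+1)/\Lambda\le e(v)$. Since $e(v)-e(u)\le\omega(u)+\omega(v)$, the endpoint of larger weight receives the term $2^{-i}$.

The expected cost is at most $|U_0|+16\sum_v\omega(v)$, which is $O(\sqrt N)$ by Cauchy–Schwarz. The expected support size is at most $|U_0|+2tN/\Lambda=O(tN/\Lambda)$. By Markov's inequality, some $\theta$ achieves both bounds within a factor of three.

*The order.* Split recursively until all pieces have fewer than $R^{3/4}$ vertices, and list the final pieces from left to right. Given a prefix, let $H=H_0\supset\dots\supset H_s$ be the pieces containing its last vertex. For $j<s$, take the collar of the split of $H_j$. On $H_s$, take $d=\nu=0$. At each vertex, combine the pairs that are defined there.

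If an edge has exactly one end in some $H_j$, an earlier split in the chain cuts it, so $d$ vanishes at both ends. On every other edge, the same pairs are combined at both ends. Thus (C2) and (C3) hold. An edge leaving the prefix lies in $H_s$ or is cut by a split in the chain, which gives (C1).

Since $|H_j|\le(7/8)^jN$, the cost is $O(\sqrt N)$. The support size is $O(tN/\Lambda)+R^{3/4}=O(tN/\Lambda)$. ∎

These collars need not be solid, so the inner bags may be much larger than their boundaries. We split them with random labels instead of merging.

**Theorem 2.** *Let $G$ be $K_h$-minor-free with maximum degree at most $\Delta$. Let $a\ge16$ be a power of four, let $R$ be an integer exceeding a constant that depends only on $h$, and let $t\ge0$ be least with $a^tR\ge n$. If $(a\Delta)^t\le R^{1/200}$, then $G$ has an $(R,O(a^2))$-division.*

*Proof.* We may assume $t\ge1$. Put $\Gamma=(a\Delta)^t$ and pad $G$ to $a^tR$ vertices. By Lemma 5, Lemma 3 applies with $\lambda=2$, $\sigma=O(1)$ and $\eta=O(tR^{-1/8})$. Let $U$ be the union of the inner bags. Since $at^2\le\Gamma$, for large $R$ we have
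$$|U|=O(\Gamma^2R^{7/8})\le R,\qquad\sum_y|M_y|\le W\quad\text{for some }W=\Theta(\Gamma^3\sqrt R).$$

Put $\gamma=\lfloor R/(2W)\rfloor=\Omega(\sqrt R/\Gamma^3)$. Order $G[U]$ by (F1). Cut the order into $O(W/\gamma)=O(\Gamma^6)$ intervals, each with at most $\gamma$ vertices of $\bigcup_yM_y$. Let $Z$ consist of the vertices with a neighbor in a later interval. Let $Z^+$ consist of the vertices within distance $t$ of $Z$ in $G[U]$. For large $R$,
$$|Z^+|=O\big(\Delta^t\,\Gamma^6\sqrt{|U|}\big)=O(\Gamma^8R^{7/16})\le\sqrt R.$$

*Labels.* Give each interval an independent, uniformly random label of $t$ letters from an alphabet of size $\sqrt a$. For a non-root inner node $y$ of height $j$ and a string $\xi$ of length $j$, let $J_{y,\xi}$ count the vertices of $M_y$ in intervals whose label starts with $\xi$. Its mean is at most $|M_y|a^{-j/2}=O(a^2\sqrt R)$, and its variance is at most $\gamma|M_y|a^{-j/2}$.

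By Chebyshev's inequality and a union bound, the probability that some $J_{y,\xi}$ exceeds its mean by $\sqrt R$ is at most $\gamma W/R\le1/2$. Fix labels for which every $J_{y,\xi}$ is $O(a^2\sqrt R)$.

The *tag* of a vertex $v$ in an inner bag $S_y$ consists of the first
$$\min\big(\operatorname{ht}(y),\ \operatorname{dist}_{G[U]}(v,Z)\big)$$
letters of the label of its interval. Vertices in leaf bags have the empty tag. A part consists of the vertices with the same bag and the same tag.

*(D1).* Every part lies in $U$ or in a leaf bag, so it has at most $R$ vertices. There are at most $\sum_ja^{t-j}\cdot2a^{j/2}=O(an/R)$ parts.

*(D2).* Consider an edge. If one end lies in $Z$ or in a leaf bag, its tag is empty and the other tag has at most one letter. Otherwise both ends lie in one interval, and their tags are prefixes of one label whose lengths differ by at most one. So a part has at most $(a+2)(\sqrt a+2)$ neighbors.

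*(D3).* Fix two adjacent parts. If one is a leaf bag $S_y$, then $M_y$ is a cover of size $O(a^2\sqrt R)$. Otherwise, consider an edge between them that avoids $Z^+$. Its ends lie in one interval, and the length of each tag is the height of its bag. As the parts differ, they lie in a bag $S_y$ and its parent. Let $\xi$ be the tag of the part in $S_y$. The edge has an end in $M_y$, and $J_{y,\xi}$ counts that end. Hence $|Z^+|+J_{y,\xi}=O(a^2\sqrt R)$ vertices cover all edges between the two parts. ∎

## 6 Data Movement Analysis

We now bound the cost of Algorithm 1 and choose its division. We then treat general arrow decompositions, storage, and lower bounds.

### 6.1 Data Movement

**Multicast.** In a *multicast of load $w$*, each processor holds at most $w$ source words and requests at most $w$ words. Several processors may request the same word, and all requests are known in advance. The following routing argument is standard.

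**Lemma 6.** *On $2^j\ge2$ processors, a multicast of load $w$ takes $O(j)$ rounds with messages of at most $w$ words.*

*Proof.* Suppose first that no word is requested twice. By Kőnig's theorem, the requests split into $w$ partial permutations. The Beneš network [3] routes a permutation in $2j-1$ rounds of one-word messages, with partners that do not depend on the permutation. We route all $w$ together.

In general, list the requests so that those for the same word are consecutive, and give each processor $w$ consecutive positions. Route each word to its first position. The positions of one word span an interval of processors, along which we broadcast it by doubling in $j$ rounds. A processor forwards only the word in its last position, and all messages of a round have the same offset, so these broadcasts do not conflict. Finally, route each position to its requester. ∎

**Multiplying with a Division.**

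**Lemma 7.** *Let $G$ be $K_h$-minor-free, let $r=\lceil n/p\rceil$, and let $q=2^\ell$ with $2\le q\le2p$. Given a $(qr,K)$-division with $K^{20}\le q$, Algorithm 1 costs $O(\alpha\log q+\beta k\sqrt{n/p})$.*

*Proof.* Put $s=\lceil k\sqrt r/\ell\rceil$ and $w_i=s(1+\ell\varepsilon_i)$. Note that $w_i\ge1+k\sqrt r\,\varepsilon_i$.

In Step 1, cut each bundle into at most $2\ell$ packets of at most $s$ words. Deal the packets of $I_F$ evenly to the processors of $F$. By (2), a processor receives $O(1+\ell\varepsilon_i)$ packets, hence $O(w_i)$ words, for height $j_i$. Over all heights, it sends and receives $O(\ell)$ packets. This takes $O(\ell)$ rounds with messages of $s$ words.

In Step 2, each group reserves a separate set of $\lfloor q/K^2\rfloor$ processors as *ports* for each neighbor. One multicast spreads the outgoing entries evenly over the ports. Corresponding ports exchange them in one round, and a second multicast spreads the entries of $C_g$. By (1), a port handles $O(1+k\sqrt r\,q^{-1/4})$ words. All loads are $O(w_0)$, so the step costs $O(j_0(\alpha+\beta w_0))$.

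In Step 3, consider height $j_i$. By Lemma 2, a processor holds $O(1+k\sqrt r\,2^{-j_i/4})$ entries of $\partial F$ and requests $O(1+k\sqrt r\,2^{-j_{i+1}/4})$ entries. It also holds $O(w_i)$ entries of $I_F$. So the load is $O(w_i)$. The sets at this height use disjoint processors, and by Lemma 6 they cost $O(j_i(\alpha+\beta w_i))$ together.

We have $\sum_ij_i\le2\ell$ and $\sum_ij_i\varepsilon_i=O(1)$. Thus Steps 1–3 cost $O(\alpha\ell+\beta s\ell)$, and Step 5 costs the same. The claim follows from $s\ell\le k\sqrt r+\ell$ and $\beta\le\alpha$. ∎

**Multiplying with a Minor-Free Matrix.** We can now prove the main result.

**Theorem 3.** *Let the graph of $\mathbf A$ be $K_h$-minor-free with maximum degree at most $\Delta$. Let $2\le p\le n$, $k\ge1$ and $\alpha\ge\beta$. There is a balanced row layout in which computing $\mathbf A\mathbf X$ has a communication cost of*
$$O\Big(\alpha\Big(1+\frac{\log p\,\log\Delta}{\log n}\Big)+\beta\,k\sqrt{n/p}\Big).$$
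*The hidden constant depends only on $h$.*

*Proof.* It suffices to meet the hypothesis of Lemma 7 with $\log q=O(L)$. Let $q_0$ be the least power of two with $q_0\ge p$. The partition with a single part is a $(q_0r,1)$-division, so we are done whenever $\log p=O(L)$. This covers bounded $n$ and the case $\Delta\ge n^{1/1000}$.

In the remaining cases we specify an integer $K\ge2$ with $\log K=O(L)$. Let $q$ be the least power of two with $q\ge K^{20}$. If $q\ge p$, then $\log p=O(L)$ and we are done. Otherwise we need an $(R,K)$-division for $R=qr$.

**Case $p\ge n^{1/1000}$.** Here $\log\Delta=O(L)$, so we take $K=O(\Delta^{11})$ from Theorem 1.

**Case $p,\Delta<n^{1/1000}$.** Put
$$\tau=\Big\lfloor\frac{\log n}{1000\log\Delta}\Big\rfloor\ge1.$$
Let $a$ be the least power of four with $a\ge\max(16,p^{1/\tau})$. Then $\log a=O(L)$. Take $K=O(a^2)$ from Theorem 2, with $K\ge a$.

We check the hypotheses of that theorem. First, $R\ge n/p\ge n^{0.999}$ is large. Second, the depth $t$ is at most $\tau$, because $a^\tau\ge p$. If $t\ge1$, then also $a^t<an/R\le ap/q\le p$. Therefore
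$$(a\Delta)^t\le p\,\Delta^\tau\le n^{2/1000}\le R^{1/200}.\qquad∎$$

The number of rounds is constant whenever $\log p\,\log\Delta=O(\log n)$. This includes every $p$ if the degree is bounded.

**Multiplying with an Arrow Decomposition.** Spreading packets before routing also improves the bound of [1] for matrices that exclude no minor. For a decomposition $\mathbf A=\sum_{i=1}^l\mathbf P_i\mathbf B_i\mathbf P_i^\top$ with permutation matrices $\mathbf P_i$, let $n_i$ count the indices whose row or column in $\mathbf B_i$ is non-zero.

**Theorem 4.** *Suppose every $\mathbf B_i$ has arrow-width at most $b$, $p=\Theta(n/b)$, $\alpha\ge\beta$, and $\sum_{i\ge2}n_i=O(n/\log p)$. Then there is a balanced row layout in which computing $\mathbf A\mathbf X$ costs $O(\alpha\log p+\beta nk/p)$.*

*Proof.* Lay out $\mathbf X$ in blocks of $b$ rows, in the order of $\mathbf B_1$. For $i\ge2$, delete the unused indices of $\mathbf B_i$, which does not increase its arrow-width. If $n_i>b$, give $\mathbf B_i$ one processor per block of $b$ indices. Pack the other matrices greedily, with at most $2b$ indices per processor. This uses $O(p)$ virtual processors, whose number we round up to a power of two that is at least $p$.

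Put $s=\lceil bk/\log p\rceil$. The later matrices make $k\sum_{i\ge2}n_i=O(ps)$ requests for entries of $\mathbf X$. Each processor holds or requests $O(bk)$ of these entries. Group its source words, and separately its requests, into $O(\log p)$ packets of size at most $s$. There are $O(p)$ packets in total. Assign each to a helper processor, with $O(1)$ packets per helper.

Send the source packets to their helpers, perform a multicast of load $O(s)$ among the helpers, and send the filled request packets to the requesters. Each phase takes $O(\log p)$ rounds with messages of $O(s)$ words.

Outside its first block row and column, an arrow matrix is block tridiagonal. Multiplying with it needs two exchanges of $bk$ words between neighbors, a broadcast of the first input block, and a reduction into the first output block. We pipeline both collectives along a binary tree in packets of $s$ words, which takes $O(\log p)$ rounds. All matrices do this in parallel. Finally, we reverse the distribution and add the results. The total cost is $O((\alpha+\beta s)\log p+\beta bk)=O(\alpha\log p+\beta nk/p)$. ∎

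The hypothesis on the $n_i$ holds if $n_{i+1}\le n_i/x$ for some $x\ge2$ with $x=\Omega(\log p)$. The proof of [1, Theorem 2] uses compaction in this row-wise sense, with $x=\Omega(\log^2p)$. If compaction is measured in non-zero entries, as in the definition in [1], our hypothesis follows for the same $x$ provided $\mathbf B_1$ has $O(n)$ non-zeros.

### 6.2 Storage Requirements

The savings in Theorem 3 do not rely on replicating $\mathbf A$.

**Lemma 8.** *In Theorem 3, each non-zero of $\mathbf A$ is stored once. Each processor uses $O(nk/p+L)$ words of storage and arithmetic operations.*

*Proof.* A processor has $O(r)$ edges and owns $O(r)$ rows. By the proof of Lemma 7, it handles $O(k\sqrt r+\ell)$ words in transit, where $\ell=O(L)$. Each such word needs $O(1)$ schedule entries and additions. ∎

### 6.3 Lower Bounds

We consider algorithms whose words are elements of a finite field $\mathbb F$. The partners and message lengths may depend on $\mathbf A$, but not on $\mathbf X$. A message may be any function of the data of its sender, and every processor knows $\mathbf A$.

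Processor $i$ starts with the rows $Q_i$ of $\mathbf X$ and must end with the rows $Q_i$ of $\mathbf A\mathbf X$. The sets $Q_i$ cover all rows, may overlap, and have size at most $\rho n/p$ for a constant $\rho\ge1$. The algorithm may choose them.

**Theorem 5.** *Let $p\le n$ exceed a constant depending on $\rho$. For the algorithms just described:*

1. *For every $4\le\Delta\le n$, there is an $n$-vertex planar graph of maximum degree at most $\Delta$ whose adjacency matrix requires $\Omega(L)$ rounds, and requires some processor to receive $\Omega(k\sqrt{n/p})$ words.*
2. *If $|\mathbb F|\ge2n$, there is a matrix of arrow-width at most $\lceil n/p\rceil$ that requires $\Omega(\log p)$ rounds, and requires some processor to receive $\Omega(nk/p)$ words.*

*Proof.* We use two observations. First, after $T$ rounds, the state of a processor depends on the inputs of at most $2^T$ processors. Second, if we fix the rows $Q_i$ of $\mathbf X$ to zero, the output of processor $i$ still takes $|\mathbb F|^{k\operatorname{rank}\mathbf A[Q_i,\overline{Q_i}]}$ values. So it must receive at least $k\operatorname{rank}\mathbf A[Q_i,\overline{Q_i}]$ words.

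For the first claim, take the disjoint union of a square grid of side $\lfloor\sqrt{n/2}\rfloor$ and a $(\Delta-1)$-ary tree on the remaining vertices, filled level by level. The tree has at least $n/2$ vertices and depth $D=O(\log n/\log\Delta)$.

By the first observation, each $Q_i$ together with its neighbors lies in the union of $2^T$ of the sets. Apply this $D$ times, starting from a set that contains the root. We get $2^{TD}\rho n/p\ge n/2$, so
$$T\ge\frac{\log(p/(2\rho))}D.$$
Since $T$ is then a positive integer, $T=\Omega(L)$.

Some $Q_i$ contains $\Omega(n/p)$ grid vertices, and for large $p$ it contains at most half of the grid. By the edge-isoperimetric inequality for grids [7], $\Omega(\sqrt{n/p})$ grid edges leave $Q_i$. As the grid has bounded degree, a constant fraction of these edges form an induced matching. This matching gives an identity submatrix of $\mathbf A[Q_i,\overline{Q_i}]$, and the second observation applies.

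For the second claim, put $b=\lceil n/p\rceil$ and $B=\{1,\dots,b\}$. Take an $n\times n$ Cauchy matrix, all of whose square submatrices are non-singular. Keep its first $b$ rows and columns and set the rest to zero. The first output row depends on all input rows, so $2^T\ge p/\rho$.

Some $Q_i$ has size between $b$ and $n/2$. If it contains at least half of $B$, then $\mathbf A[Q_i\cap B,\overline{Q_i}]$ has rank at least $b/2$. Otherwise $\mathbf A[Q_i,B\setminus Q_i]$ does. The second observation completes the proof. ∎

## 7 Conclusion

For minor-free matrices in balanced row layouts, we obtained the cost $O(\alpha L+\beta k\sqrt{n/p})$ per multiplication, and showed that fixed schedules over a finite field cannot improve either term in the worst case. The main tool is a division that controls the boundary and the number of neighbors of every part at once. For general arrow decompositions with $O(n/\log p)$ non-zero rows and columns after the first matrix, we obtained the optimal latency $O(\alpha\log p)$.

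Our results are asymptotic. The constants are large, and we have neither bounded the preprocessing time nor evaluated an implementation. The lower bounds concern row layouts: an algorithm that replicates $\mathbf A$ and splits the columns of $\mathbf X$ can communicate less, and Theorem 3 then applies to each group of columns.
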